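\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newenvironment{keywords}{\centerline{\bf\small Keywords}\begin{quote}\small}{\end{quote}}
\newcommand{\paradot}[1]{\vspace{1ex}\noindent{\bf #1.}}
\newcommand{\paranodot}[1]{\vspace{1ex}\noindent{\bf #1}}
\newcommand{\qed}{\hspace*{\fill}$\Box$}
\newcommand{\E}{{\bf E}}
\newcommand{\M}{{\cal M}}
\newcommand{\X}{{\cal X}}
\newcommand{\Y}{{\cal Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Exi}{E_n^{\Theta_\xi}}
\newcommand{\Emu}{E_n^{\Theta_\mu}}
\newcommand{\Lxi}{L_n^{\Lambda_\xi}}
\newcommand{\Lmu}{L_n^{\Lambda_\mu}}

\title{\sc Short Proofs of the Error and Loss Bounds\\
for Universal Bayesian Sequence Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Hutter (2003) bounded the extra errors, and more generally the
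extra loss, caused by predicting with a Bayes mixture $\xi$ in place of the
true distribution $\mu$. We give short, self-contained proofs of both bounds
with their original constants. Both proofs use a single fact about the
$\xi$-optimal prediction: its loss minus that of the $\mu$-optimal
prediction has nonpositive mean under $\xi$. For errors, one application of
the Cauchy--Schwarz inequality to this difference replaces the
linearization, case distinction and three minimizations of the original
proof. For general loss we treat the difference as a bet, whose expected
logarithmic return is at most the relative entropy. This proves in a few
lines the tight form of the loss bound, which to our knowledge has so far
rested on an unpublished, partly numerical argument. We also shorten the
proof of the matching lower error bound and remove its gap of a factor two.
\end{abstract}

\begin{keywords}
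Sequence prediction; Bayes mixture; Solomonoff induction; error bound;
loss bound; relative entropy; Kelly betting.
\end{keywords}

\newpage
\tableofcontents

%=====================================================================
\section{Introduction}\label{secInt}

A forecaster who does not know the law behind the data has to act on a
substitute for it. How many mistakes does this cost? Does the cost stay
finite if the data are almost perfectly predictable? What changes if a
missed storm is more expensive than a false alarm?

The Bayesian substitute is a mixture $\xi$ of candidate distributions, among
which the true one $\mu$ has weight $w_\mu$. Solomonoff \cite{Sol64,Sol78}
based his theory of induction on such a mixture and showed that its
predictive probabilities approach the true ones. Hutter
\cite{Hut01,Hut03a,Hut03b} answered the questions above: if knowing $\mu$
results in total expected loss $L$, then using $\xi$ adds at most
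$2\ln w_\mu^{-1}+2(L\ln w_\mu^{-1})^{1/2}$, for every finite alphabet and
all losses in $[0,1]$. Our subject is the main theorem of \cite{Hut03b}, the
error bound (Theorem~2 there), together with its version for general loss
(Section~3.4 there). We prove every inequality in both statements, using no
outside results beyond the inequalities of Jensen and Cauchy--Schwarz and
elementary calculus.

\paranodot{Section \ref{secSetup}} fixes the notation and bounds the
distances between $\xi$ and $\mu$ by $\ln w_\mu^{-1}$. This part is
classical. Its proof is included because it supplies the last clause of the
error bound.

\paranodot{Section \ref{secErr}} contains the two short proofs. Let $f_t(x)$
be the loss of the $\xi$-optimal prediction minus that of the $\mu$-optimal
one, should the next symbol be $x$. The $\mu$-mean of $f_t$ is the regret,
and its $\xi$-mean is at most zero. For the error loss, $\|f_t\|^2$ is $2$
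when the predictions differ and $0$ otherwise, and Cauchy--Schwarz gives
Theorem~\ref{thErr}. For general loss, Jensen's inequality applied to
$1+\beta f_t$ gives Theorem~\ref{thLoss}.

\paranodot{Section \ref{secOpt}} shows that every deterministic predictor
attains the error bound in some environment. Whether this holds without the
loss of a factor two was left open in \cite[Sec.~5.1]{Hut03b}.

\paranodot{Section \ref{secMisc}} treats semimeasures and compares the
proofs with earlier ones.

\paranodot{Section \ref{secSum}} concludes.

\vspace{1ex}
For background see \cite{LV97,MF98,Hut07}. Our arguments build on the
analysis of plug-in classifiers \cite{DGL96} and on betting a fixed fraction
of one's capital \cite{Kel56,OP16}. Section~\ref{secComp} says what is taken
from each.

%=====================================================================
\section{Setup and Convergence}\label{secSetup}

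Section~\ref{secSeq} introduces sequences and mixtures, mostly in the
notation of \cite{Hut03b}. Section~\ref{secConv} defines three distances
between $\xi$ and $\mu$ and bounds them.

\subsection{Sequences and Mixtures}\label{secSeq}

Let $\X$ be a finite alphabet, $x_{1:n}=x_1\ldots x_n$ and
$x_{<t}=x_{1:t-1}$. For a distribution $\rho$ on infinite sequences,
$\rho(x_{1:n})$ is the probability of the prefix $x_{1:n}$, and
$\rho_t(x):=\rho(x_{<t}x)/\rho(x_{<t})$ is the conditional probability that
$x$ comes next. We regard $\rho_t$ as a vector indexed by $\X$, suppress its
dependence on the history, and write $\ip uv=\sum_xu(x)v(x)$ and
$\|u\|^2=\ip uu$.

Given a countable class $\M$ of distributions and weights $w_\nu>0$ of sum
one, the mixture is $\xi:=\sum_{\nu\in\M}w_\nu\nu$. The data are drawn from
some $\mu\in\M$, so
\begin{equation}\label{dom}
  \xi(x_{1:n})\;\ge\;w_\mu\,\mu(x_{1:n}).
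\end{equation}
Expectations $\E$ refer to $\mu$, and only histories of positive
$\mu$-probability are considered. On these, $\xi_t$ is defined and is
positive wherever $\mu_t$ is. The horizon $n$ is arbitrary, and $\sum_t$
means $\sum_{t=1}^n$.

\subsection{Convergence of the Mixture}\label{secConv}

The distances at time $t$ are
\[
  s_t:=\|\mu_t-\xi_t\|^2,\qquad
  a_t:=\sum_x|\mu_t(x)-\xi_t(x)|,\qquad
  d_t:=\sum_{x:\,\mu_t(x)>0}\mu_t(x)\ln\frac{\mu_t(x)}{\xi_t(x)},
\]
and their totals are $S_n:=\sum_t\E s_t$, $V_n:=\frac12\sum_t\E a_t^2$ and
$D_n:=\sum_t\E d_t$. For any positive function $g$ on $\X$, Jensen's
inequality bounds the $\mu_t$-mean of $\ln(g\xi_t/\mu_t)$ by
$\ln\ip{\xi_t}g$. This is Gibbs' inequality:
\begin{equation}\label{gibbs}
  d_t\;\ge\;\ip{\mu_t}{\ln g}-\ln\ip{\xi_t}g .
\end{equation}

\begin{theorem}[Convergence]\label{thConv}
$S_n\le V_n\le D_n\le\ln w_\mu^{-1}$.
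\end{theorem}

\paradot{Proof}
The entries of $\mu_t-\xi_t$ sum to zero, so none exceeds $a_t/2$ in
modulus. Hence $s_t\le a_t^2/2$.

Next comes Pinsker's inequality, with its usual proof \cite[Ch.~4]{BLM13}.
Put $\sigma=\operatorname{sgn}(\mu_t-\xi_t)$ and
$\psi(\lambda)=\ln\ip{\xi_t}{e^{\lambda\sigma}}$. Then $\psi(0)=0$ and
$\psi'(0)=\ip{\xi_t}\sigma$. Also $\psi''(\lambda)\le1$, since it is the
variance of $\sigma\in[-1,1]$ under the distribution
$\xi_te^{\lambda\sigma-\psi(\lambda)}$. So \eqref{gibbs} with
$g=e^{a_t\sigma}$ gives $d_t\ge a_t\ip{\mu_t-\xi_t}\sigma-a_t^2/2=a_t^2/2$.

Finally, the logarithms in $D_n$ telescope, and
$D_n=\E\ln[\mu(x_{1:n})/\xi(x_{1:n})]\le\ln w_\mu^{-1}$ by \eqref{dom}.
\qed

%=====================================================================
\section{Error Bounds}\label{secErr}

Section~\ref{secPred} defines the predictors and their loss difference. The
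error bound is stated in Section~\ref{secState} and proven in
Section~\ref{secProof}. Section~\ref{secLoss} does the same for the loss
bound.

\subsection{Bayes-Optimal Predictors}\label{secPred}

Choosing $y$ from a set $\Y$ of actions costs $\ell_{xy}\in[0,1]$ if the
next symbol turns out to be $x$. The predictor $\Lambda_\rho$ chooses an
action $y_t^\rho$ that minimizes $\sum_x\rho_t(x)\ell_{xy}$. As in
\cite{Hut03b}, a minimizer is assumed to exist, and any rule may be used for
ties. The total expected loss is
$L_n^{\Lambda_\rho}:=\sum_t\E\,\ell_{x_ty_t^\rho}$.

Consider the {\em loss difference}
$f_t(x):=\ell_{xy_t^\xi}-\ell_{xy_t^\mu}\in[-1,1]$. Each of the two actions
is optimal under its own distribution, so
\begin{equation}\label{sign}
  \ip{\xi_t}{f_t}\;\le\;0\;\le\;\ip{\mu_t}{f_t}.
\end{equation}
In particular the regret is nonnegative:
\begin{equation}\label{regret}
  R_n\;:=\;\Lxi-\Lmu\;=\;\sum_t\E\ip{\mu_t}{f_t}\;\ge\;0 .
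\end{equation}

\subsection{Expected Number of Errors}\label{secState}

For $\Y=\X$ and $\ell_{xy}=1-\delta_{xy}$, the predictor $\Lambda_\rho$
guesses a symbol of largest $\rho_t$-probability. In this case it is called
$\Theta_\rho$, and its loss $E_n^{\Theta_\rho}$ is the expected number of
wrong guesses.

\begin{theorem}[Error Bound]\label{thErr}
Let $Q_n$ be the expected number of times $t\le n$ at which $\Theta_\xi$ and
$\Theta_\mu$ guess differently. Then
\begin{align*}
  0\;\le\;\Exi-\Emu
  &\;\le\;\sqrt{2Q_nS_n}
   \;\le\;\sqrt{2(\Exi+\Emu)S_n}\\
  &\;\le\;S_n+\sqrt{4\Emu S_n+S_n^2}
   \;\le\;2S_n+2\sqrt{\Emu S_n},
\end{align*}
where $S_n\le V_n\le D_n\le\ln w_\mu^{-1}$.
\end{theorem}

This is \cite[Thm.~2]{Hut03b}. The regret is thus governed by the number of
errors of the informed predictor, and it stays bounded whenever that number
does.

\subsection{Proof of Theorem \ref{thErr}}\label{secProof}

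If the two guesses agree, then $f_t=0$. If they differ, then $f_t$ has one
entry $+1$, one entry $-1$, and zeros elsewhere. Hence
$\sum_t\E\|f_t\|^2=2Q_n$. By \eqref{sign}, \eqref{regret} and
Cauchy--Schwarz, applied jointly over times, histories and symbols,
\begin{equation}\label{cs}
  0\;\le\;R_n\;\le\;\sum_t\E\ip{\mu_t-\xi_t}{f_t}\;\le\;\sqrt{2Q_nS_n}.
\end{equation}
Of two different guesses at least one is wrong, so $Q_n\le\Exi+\Emu$.

The rest is algebra. We have shown that $U:=[2(\Exi+\Emu)S_n]^{1/2}$ is at
least $R_n$. Since $U^2=2R_nS_n+4\Emu S_n$, it follows that
\begin{equation}\label{alg}
  (U-S_n)^2\;=\;4\Emu S_n+S_n^2-2(U-R_n)S_n\;\le\;4\Emu S_n+S_n^2 .
\end{equation}
Taking square roots gives the third upper bound, and
$\sqrt{a+b}\le\sqrt a+\sqrt b$ gives the fourth. The final clause is
Theorem~\ref{thConv}.
\qed

\subsection{General Loss Function}\label{secLoss}

For arbitrary losses the bound in terms of $S_n$ is false
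\cite[Sec.~3.4]{Hut03b}. The whole chain survives with $D_n$ in place of
$S_n$, and with the disagreement of the predictors measured by
$W_n:=\sum_t\E\ip{\mu_t}{|f_t|}$.

\begin{theorem}[Loss Bound]\label{thLoss}
For every loss function with values in $[0,1]$,
\begin{align*}
  0\;\le\;\Lxi-\Lmu
  &\;\le\;\sqrt{2W_nD_n}
   \;\le\;\sqrt{2(\Lxi+\Lmu)D_n}\\
  &\;\le\;D_n+\sqrt{4\Lmu D_n+D_n^2}
   \;\le\;2D_n+2\sqrt{\Lmu D_n}.
\end{align*}
\end{theorem}

The two bounds in the second line are those stated in \cite{Hut03b}. The
idea is to stake a fraction $\beta$ of one's capital on $\Lambda_\xi$ doing
worse than $\Lambda_\mu$, which multiplies the capital by $1+\beta f_t$.
According to $\xi$ this bet is at best fair, so under $\mu$ its expected
logarithmic return is at most $d_t$.

\paradot{Proof}
Let $\lambda\ge0$ and $\beta=\tanh\lambda$, so that
$1\pm\beta=e^{\pm\lambda}/\cosh\lambda$. For $u\in[-1,1]$ we have
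$1+\beta u=(1-|u|)\cdot1+|u|\cdot(1\pm\beta)$, where the sign is that of
$u$. Concavity of the logarithm gives
\begin{equation}\label{chord}
  \ln(1+\beta u)\;\ge\;|u|\ln(1\pm\beta)\;=\;\lambda u-|u|\ln\cosh\lambda .
\end{equation}
The function $g=1+\beta f_t$ is positive, and $\ip{\xi_t}g\le1$ by
\eqref{sign}. So \eqref{gibbs} and \eqref{chord} yield
\begin{equation}\label{bet}
  D_n\;\ge\;\sum_t\E\ip{\mu_t}{\ln(1+\beta f_t)}
     \;\ge\;\lambda R_n-W_n\ln\cosh\lambda
     \;\ge\;\lambda R_n-\tfrac12\lambda^2W_n ,
\end{equation}
where the last step uses $(\ln\cosh\lambda)'=\tanh\lambda\le\lambda$. The
choice $\lambda=R_n/W_n$ gives $R_n^2\le2W_nD_n$. (If $W_n=0$, then
$R_n=0$.) Losses are nonnegative, so
$|f_t(x)|\le\ell_{xy_t^\xi}+\ell_{xy_t^\mu}$ and $W_n\le\Lxi+\Lmu$. The
remaining two inequalities follow as in \eqref{alg}, with $L$ and $D$ in
place of $E$ and $S$.
\qed

\vspace{1ex}
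Omitting $\sum_t\E$ from \eqref{cs} and \eqref{bet} proves the instantaneous
bounds of \cite[Sec.~3.4]{Hut03b} as well: the regret $\ip{\mu_t}{f_t}$ at
time $t$ is at most $\sqrt{2s_t}$ for the error loss and at most
$\sqrt{2d_t}$ in general.

%=====================================================================
\section{Optimality Properties}\label{secOpt}

Section~\ref{secLower} shows that Theorem~\ref{thErr} is attained, and that
no other deterministic predictor has a better bound in terms of $S_n$ and
$\Emu$. Section~\ref{secExact} extracts from \eqref{bet} a form of the loss
bound that is attained by the same example.

\subsection{Lower Error Bound}\label{secLower}

A deterministic predictor $\Theta$ is any map from histories to symbols. Let
$e_t^\Theta:=1-\mu_t(\Theta(x_{<t}))$ be its conditional error probability,
and let $E_n^\Theta:=\sum_t\E e_t^\Theta$.

\begin{theorem}[Lower Error Bound]\label{thLow}
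For every $n$ and $0<\varepsilon<1$ there is a finite, uniformly weighted
class $\M$ over $\X=\{0,1\}$ with the following property. For every
deterministic predictor $\Theta$ there is a $\mu\in\M$ such that
$e_t^\Theta-e_t^{\Theta_\mu}=\varepsilon=\sqrt{2s_t}$ for all $t\le n$ and
all histories, and
\[
  E_n^\Theta-\Emu\;=\;n\varepsilon\;=\;S_n+\sqrt{4\Emu S_n+S_n^2}.
\]
\end{theorem}

\paradot{Proof}
For each map $\alpha$ from the binary strings of length less than $n$ to
$\{0,1\}$, let $\mu^\alpha$ continue $x_{<t}$ by $\alpha(x_{<t})$ with
probability $\frac12(1+\varepsilon)$, and toss fair coins after time $n$.
Let $\M$ consist of all $\mu^\alpha$. For fixed $x_{1:n}$ and uniformly
random $\alpha$, the $n$ values $\alpha(x_{<t})$ are independent fair bits.
Therefore $\xi(x_{1:n})=2^{-n}$, and $s_t=\varepsilon^2/2$ for every
$\mu\in\M$.

Given $\Theta$, take $\mu=\mu^\alpha$ with $\alpha=1-\Theta$. Then
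$e_t^\Theta=\frac12(1+\varepsilon)$ and
$e_t^{\Theta_\mu}=\frac12(1-\varepsilon)$, so the regret is $n\varepsilon$.
From $S_n=n\varepsilon^2/2$ and $\Emu=n(1-\varepsilon)/2$ we get
$4\Emu S_n+S_n^2=(n\varepsilon-S_n)^2$, as required.
\qed

\vspace{1ex}
Theorem~4 of \cite{Hut03b} gives these equalities for predictors that ignore
the history, and half the regret for other predictors by a second, averaging
argument. The biased coins above are Hutter's. Our one change is to let the
direction of the bias depend on the history. This makes the second argument
unnecessary, but the environments no longer have independent symbols.

\subsection{Entropic Form of the Loss Bound}\label{secExact}

Suppose that $T:=\Lxi+\Lmu>0$. If we leave out the last step of \eqref{bet}
and use $W_n\le T$, we obtain $D_n\ge\Lxi\ln(1+\beta)+\Lmu\ln(1-\beta)$ for
all $\beta\in[0,1)$. Letting $\beta\to R_n/T$ gives, with $0\ln0=0$,
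\begin{equation}\label{exact}
  \Lxi\ln\frac{2\Lxi}T+\Lmu\ln\frac{2\Lmu}T\;\le\;D_n .
\end{equation}
In the example above with $\Theta=\Theta_\xi$, both sides equal
$\frac n2[(1+\varepsilon)\ln(1+\varepsilon)+(1-\varepsilon)\ln(1-\varepsilon)]$.
For $\Lmu=0$, inequality \eqref{exact} gives $\Lxi\le\log_2w_\mu^{-1}$. This
includes the sharp error bound for deterministic environments, which has a
separate proof in \cite[Sec.~3.2]{Hut03b}. For classification with the error
loss, a bound of the form \eqref{exact} is due to Yang, Eminyan, Schl\"uter
and Ney \cite[Thm.~2]{YESN24}.

%=====================================================================
\section{Miscellaneous}\label{secMisc}

Section~\ref{secSemi} checks that the bounds extend to unnormalized $\xi$,
as remarked in \cite{Hut03b}. Section~\ref{secComp} discusses earlier proofs
and the origin of the ideas used here.

\subsection{Semimeasures}\label{secSemi}

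Let $\mu$ remain a measure, but let $\xi$ be a semimeasure: it gives mass at
most one to the empty string, and $\sum_x\xi_t(x)\le1$. Solomonoff's prior
is the main example. The argument \eqref{cs} uses no normalization at all,
and \eqref{bet} uses only $\sum_x\xi_t(x)\le1$. Neither uses \eqref{dom}. So
the displayed chains of Theorems~\ref{thErr} and~\ref{thLoss} hold for every
such $\xi$, the second whenever $D_n$ is finite.

If \eqref{dom} holds, telescoping again gives $D_n\le\ln w_\mu^{-1}$. Now
assign the missing mass of $\xi_t$ to a new symbol of $\mu_t$-probability
zero. This preserves $d_t$ and can only increase $s_t$ and $a_t$, so
$S_n\le D_n$ and $V_n\le D_n$ persist. Only the comparison $S_n\le V_n$
requires normalization, as $\mu_1=(1,0)$, $\xi_1=(\frac12,0)$ shows.

\subsection{Comparison with Earlier Proofs}\label{secComp}

\paradot{Error bound}
The proof in \cite[Sec.~3.3]{Hut03b}, which extends the binary case
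\cite{Hut01}, looks for constants with $R_n\le AQ_n+BS_n$. It reduces this
to a single time step and distinguishes whether the guesses agree. It then
minimizes over two coordinates of $\xi_t$ under constraints, over the
instantaneous regret, and over $A$. Line \eqref{cs} replaces all of this.

Subtracting $\ip{\xi_t}{f_t}$ and then using Cauchy--Schwarz is a standard
way to analyze plug-in rules; see \cite[Chs.~2 and~6]{DGL96} and the account
in \cite{FK21}. The usual argument first passes to absolute deviations and
gives a regret of order $\sqrt{nS_n}$. The observation added here is that
$f_t$ should be kept in the inner product, because its total squared norm is
exactly $2Q_n$. This yields the dependence on $\Emu$ and the optimal
constant in the same step.

\paradot{Loss bound}
For the loss bound, \cite{Hut03b} refers to \cite{Hut03a}. There the aim is
the inequality
\[
  l_t^{\Lambda_\xi}\;\le\;(A+1)\,l_t^{\Lambda_\mu}+(B+1)\,d_t
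\]
between the conditional expected losses at time $t$. It is reduced to a
binary alphabet with Lagrange multipliers, and two inequalities in two
variables are then verified at their boundaries and critical points. This is
carried out for $B=1+1/A$, which gives the last bound of
Theorem~\ref{thLoss}. The tighter bound before it needs $B=A/4+1/A$. Hutter
reports a very long, partly numerical or graphical proof of that case and
postpones it; we know of no published version. The one-step form of
\eqref{bet} gives
$d_t\ge\lambda(l_t^{\Lambda_\xi}-l_t^{\Lambda_\mu})
-\frac12\lambda^2(l_t^{\Lambda_\xi}+l_t^{\Lambda_\mu})$, which for
$\lambda=2A/(A+2)$ is exactly the postponed inequality.

The short arguments known to us do not reach this bound. Merhav and Feder
\cite{MF98} obtain $R_n\le\sqrt{2nD_n}$, which follows from
Theorem~\ref{thLoss} because $W_n\le n$. Hutter's later proof by way of the
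Hellinger distance \cite[Eq.~(8)]{Hut07} leads to
$R_n\le2D_n+2(2\Lmu D_n)^{1/2}$, with an extra factor $\sqrt2$ in the
leading term. Foster and Krishnamurthy \cite{FK21} use the triangular
discrimination to get bounds of this order for plug-in classifiers. The
sharp bound of \cite{YESN24} concerns the error loss and the relative
entropy, and covers neither $S_n$ nor general losses.

\paradot{Betting}
That relative entropy limits the logarithmic return of a fair bet goes back
to Kelly \cite{Kel56}. Bounding $\ln(1+\beta u)$ by a chord, and betting on
a regret, are both familiar from the coin-betting approach to online
learning \cite{OP16}. A squared total regret divided by the sum of the
absolute regrets also appears in the potential of \cite{LS15}. In those
works such devices serve to design algorithms. Here the predictor is given,
and the bet is placed against it by someone who knows $\mu$. One chord over
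$[-1,1]$ would give only $\sqrt{2nD_n}$. The two chords in \eqref{chord},
which meet at zero, replace $n$ by $W_n$.

%=====================================================================
\section{Summary}\label{secSum}

The loss difference between the mixture predictor and the informed predictor
has nonpositive mean under the mixture. Pairing it with $\mu_t-\xi_t$ proves
Hutter's error bound, and betting on it proves his loss bound. Both come
with their original constants, and neither needs a reduction of the alphabet
or an optimization over distributions. Coins whose bias depends on the
history show that every deterministic predictor attains the error bound
exactly.

\end{document}
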